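# LOCAL MINIMAX SAMPLE SIZES AND THE CHOICE OF SKELETON FOR FINITE FAMILIES OF BAYES FACTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Given $K$ priors and one likelihood, we ask how many posterior draws are needed to estimate all log Bayes factors to within $\epsilon$, with probability $1-\delta$, without evaluating the likelihood. Suppose that the draws are independent, $\epsilon$ is small, and the posteriors are linked by overlaps but are not all nearly equal. We show that the local minimax sample size, over all sequential sampling rules and all estimators, has order $(V^*/\epsilon^2+S^*/\epsilon)\log(1/\delta)$ when $\delta\le\min(1/4,1/K)$. Here $V^*$ and $S^*$ are the values of two convex design problems. The constants are absolute, and no smoothness or moment conditions are needed. The bound is attained by serial tempering, with one design for all $\epsilon$ and $\delta$, and with normalizing constants that are correct only to within a constant factor. A companion lower bound holds for lazy reversible Markov chains of fixed and sufficient length. For fine grids in convex exponential families of priors, we determine $1+V^*$ to within factors of order $\log^2K$ from an importance sampling constant and packing numbers. With independent draws the design can be learned at an additional cost that does not depend on $\epsilon$, and some such cost is unavoidable.

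*Key words and phrases:* Bayes factors, concentration inequality, minimax lower bound, optimal design, serial tempering.

## 1. Introduction

Let $\ell$ be the likelihood of a parameter $\theta$ in a standard Borel space $\Theta$, and let $\{\nu_h,\,h\in\mathcal H\}$ be $K\ge2$ prior densities, typically a grid in a hyperparameter space. Write $m_h=\int\ell\nu_h$, assumed positive and finite, and let $P_h$ be the posterior, with density $p_h=\ell\nu_h/m_h$. We wish to estimate all the Bayes factors $B(h,h')=m_h/m_{h'}$. The priors may be evaluated, but the likelihood enters only through posterior draws. We call an estimate $(\epsilon,\delta)$-*accurate* if

$$\Pr\Big(\max_{h,h'}\big|\log\hat B(h,h')-\log B(h,h')\big|>\epsilon\Big)\le\delta. \tag{1.1}$$

Doss (2010) runs Markov chains at a few hyperparameter values, which we call the skeleton. He estimates the Bayes factors among these very precisely, and reaches the other values by importance sampling with control variates. He leaves open the choice of the skeleton and, for Markov chain output, the choice of the mixture weights and the control variate coefficients. All three choices belong to one question: how many draws does (1.1) require, and where should they be taken?

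The simplest case suggests the form of the answer. Take $n$ independent draws from one posterior $P_g$, and estimate one Bayes factor $B(h,g)$ by the average of $\nu_h/\nu_g$. By Bernstein's inequality, it is enough that $n$ be a constant multiple of

$$\Big(\frac{\mathrm{Var}_g(p_h/p_g)}{\epsilon^2}+\frac{\sup(p_h/p_g)}{\epsilon}\Big)\log\frac2\delta. \tag{1.2}$$

The general problem differs in several ways. Every sampled posterior brings its own unknown constant, distant posteriors must be compared through intermediate ones, and the next posterior to sample may be chosen in the light of earlier draws.

Our main result, Theorem 2, is that for independent draws a formula with two terms nevertheless gives the local minimax sample size of the whole problem. It holds for every finite family of priors and every likelihood, provided the posteriors are linked by overlaps and are not all nearly equal, and $\epsilon\le1/80$. The upper and lower bounds differ only by an absolute constant and by the replacement of $\log(1/\delta)$ with $\log(K/\delta)$.

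The bounds meet because one quadratic form controls both. Suppose that a fraction $a_g$ of the draws comes from $P_g$, and consider $\sum_ga_g\mathrm{Var}_g(f)$. On the one hand, this bounds the information that the draws carry about a perturbation of the likelihood in the direction $f$. On the other hand, it is the Dirichlet form of the serial tempering chain, and so it controls the large deviations of that chain. Thus the errors that serial tempering makes correspond to changes in the likelihood that no procedure with the same allocation could detect.

Section 2 states the results. These include the Markov chain case, an explicit construction of a good skeleton, and a way to learn the design. Section 3 works out two examples, and Section 4 discusses earlier work and the limits of the results. The proofs are in the Appendix.

## 2. Sample Sizes and Designs

We write $P_hf$ and $\mathrm{Var}_h(f)$ for posterior means and variances. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

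For each $g\in\mathcal H$, let $\Gamma_g$ be a Markov kernel that is reversible with respect to $P_g$. Its Dirichlet form is

$$\mathcal E_g(f)=\frac12\iint\big(f(\theta)-f(\theta')\big)^2P_g(d\theta)\,\Gamma_g(\theta,d\theta').$$

Its spectral gap $\gamma_g$ is the largest number in $[0,1]$ such that $\mathcal E_g\ge\gamma_g\mathrm{Var}_g$. Independent draws correspond to $\Gamma_g(\theta,\cdot)=P_g$, and then $\mathcal E_g=\mathrm{Var}_g$ and $\gamma_g=1$.

A *design* is a probability vector $a$ on $\mathcal H$, and its support is the skeleton. Put $P_a=\sum_ga_gP_g$, $p_a=\sum_ga_gp_g$ and $\mathcal E_a=\sum_ga_g\mathcal E_g$. Define

$$V(a)=\max_{h,h'}\sup_f\frac{(P_hf-P_{h'}f)^2}{\mathcal E_a(f)},\qquad W(a)=\max_h\sup_f\frac{\mathrm{Var}_h(f)}{\mathcal E_a(f)},\qquad \Psi_a(\epsilon)=\frac{V(a)}{\epsilon^2}+\frac{W(a)}{\epsilon}. \tag{2.1}$$

The suprema are over bounded measurable $f$, with $0/0=0$. The maxima are over all of $\mathcal H$, including points that are never sampled.

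### 2.1. Serial tempering

Fix a design $a$. Suppose that we have rough values $\tilde m_g$ on the skeleton, in the sense that the ratios $\tilde m_g/m_g$ differ from one another by a factor of at most $\kappa$. Let $\bar\nu=\sum_ga_g\nu_g/\tilde m_g$. From $\theta_t$ we move as follows.

1. Choose $g$ with probability $a_g\nu_g(\theta_t)/\{\tilde m_g\bar\nu(\theta_t)\}$.
2. Draw $\theta_{t+1}$ from $\Gamma_g(\theta_t,\cdot)$.

This is serial tempering (Marinari and Parisi (1992), Geyer and Thompson (1995)). It has a stationary distribution $Q$ with density proportional to $\ell\bar\nu$, and the usual estimate is

$$\hat B(h,h')=\frac{\sum_{t=1}^n\nu_h(\theta_t)/\bar\nu(\theta_t)}{\sum_{t=1}^n\nu_{h'}(\theta_t)/\bar\nu(\theta_t)}. \tag{2.2}$$

We assume that the law of $\theta_1$ is at most $\beta Q$. If $\theta_1\sim P_a$, we may take $\beta=\kappa$.

**Theorem 1.** *Let $0<\epsilon\le1$, and suppose that $\Psi_a(\epsilon)<\infty$. For reversible kernels, with $\kappa$ and $\beta$ as above, the estimate (2.2) is $(\epsilon,\delta)$-accurate whenever*

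$$n\ge72\,\kappa\,\Psi_a(\epsilon)\log(6\beta K/\delta).$$

Thus errors in the preliminary values cost only the factor $\kappa$, however small $\epsilon$ may be.

Since $K$ appears only in a logarithm, the grid may be fine. Suppose that every prior in a continuum is pointwise within a factor $e^{\pm\eta}$ of a prior in $\mathcal H$. Both $m_h$ and the sums in (2.2) are linear and monotone in $\nu_h$, so the conclusion extends to the continuum with $\epsilon+4\eta$ in place of $\epsilon$.

### 2.2. Matching lower bounds

First consider independent draws. In analogy with (1.2), define

$$S(a)=\max_h\,\operatorname*{ess\,sup}\frac{p_h}{p_a},\qquad X(a)=\max_h\int\frac{p_h^2}{p_a}.$$

Both are infinite unless $P_a$ dominates every $P_h$. The functions $V$, $S$ and $X$ are convex and lower semicontinuous in $a$. Let $V^*$, $S^*$ and $X^*$ be their minima, attained at $a_V$, $a_S$ and $a_X$. The uniform design shows that $X^*\le S^*\le K$.

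The quantity $V^*$ is finite when any two posteriors are linked by a sequence in which successive members are not mutually singular; see (A.4). It is at least $1$ when some two posteriors are at total variation distance at least $1/2$, as we see by taking $f$ to be an indicator.

A *procedure* repeatedly chooses a point $g$, using its past observations and auxiliary randomness, and receives an independent draw from $P_g$. At a stopping time it reports an estimate. Let $\mathcal N_\epsilon(\ell)$ be the set of likelihoods $\rho\ell$ such that

$$\rho\text{ is bounded},\qquad\rho\ge1,\qquad P_h(\rho-3)_+\le128\,\epsilon\quad\text{for all }h. \tag{2.3}$$

These agree with $\ell$ to within a factor of $3$, apart from added posterior mass of order $\epsilon$. The *local minimax sample size* $N(\epsilon,\delta)$ is the infimum, over procedures that are $(\epsilon,\delta)$-accurate throughout $\mathcal N_\epsilon(\ell)$, of the largest expected number of draws on that set. The procedure may be tailored to the center $\ell$.

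**Theorem 2.** *Suppose that the draws are independent, $1\le V^*<\infty$, $0<\epsilon\le1/80$ and $0<\delta\le1/4$. Then*

$$c\Big(\frac{V^*}{\epsilon^2}+\frac{S^*}{\epsilon}\Big)\log\frac1\delta\;\le\;N(\epsilon,\delta)\;\le\;C\Big(\frac{V^*}{\epsilon^2}+\frac{S^*}{\epsilon}\Big)\log\frac K\delta .$$

*The lower bound holds for the expected number of draws at $\ell$ itself. The upper bound is attained by (2.2) with the design $a^\circ=(a_V+a_S)/2$, which depends on neither $\epsilon$ nor $\delta$.*

The two halves of $a^\circ$ have different jobs. The half $a_S$ guards against posterior mass that the skeleton would miss. It is the normalized solution of a linear program: minimize $\sum_g\lambda_g$ over $\lambda\ge0$, subject to $\sum_g\lambda_g\nu_g/m_g\ge\max_h\nu_h/m_h$ almost everywhere on $\{\ell>0\}$.

The half $a_V$ links the posteriors to one another. A proposed choice can be checked against the dual formula

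$$V^*=\sup\frac{\sum_j\big(P_{h_j}f_j-P_{h_j'}f_j\big)^2}{\max_g\sum_j\mathrm{Var}_g(f_j)}, \tag{2.4}$$

where the supremum is over finite collections $(f_j,h_j,h_j')$. To prove (2.4), consider the collections for which the numerator is $1$. The corresponding vectors $x=(\sum_j\mathrm{Var}_g(f_j))_{g}$ form a convex set, and $1/V(a)$ is the infimum of $\sum_ga_gx_g$ over this set. The minimax theorem gives $1/V^*=\inf_x\max_gx_g$.

We now turn to Markov chain output in the form used by Doss (2010). There are independent chains of fixed lengths $n_g$, each started from its posterior, and $a_g=n_g/n$ with $n=\sum_gn_g$. We refer to the following conditions.

A1 Either the draws are independent, or every chain in use satisfies $\Gamma_g(\theta,\{\theta\})\ge1/2$ and $n_g\gamma_g\ge1$.

A2 $\Psi_a(\epsilon)$ is finite, and $\epsilon\,\Psi_a(\epsilon)\sum_ga_g\gamma_g\ge8$.

Under a likelihood $\rho\ell$, independent draws come from the new posteriors. In the Markov case the chains start from the new posteriors, and a move proposed by $\Gamma_g$ is accepted with probability $\min\{1,\rho(\theta')/\rho(\theta)\}$.

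**Theorem 3.** *Let $0<\epsilon\le1/80$ and $0<\delta\le1/4$, and assume* A1 *and* A2. *If some function of the output and the priors is $(\epsilon,\delta)$-accurate throughout $\mathcal N_\epsilon(\ell)$, then*

$$n\ge\Psi_a(\epsilon)\log(1/\delta)/768.$$

This covers every choice of mixture weights and control variate coefficients, provided that the draws used to estimate the skeleton Bayes factors are counted. Under A1 and A2, no such choice can reduce the sample size in Theorem 1 by more than a factor $C\kappa\log(\beta K/\delta)/\log(1/\delta)$. Note that (2.2) uses no estimates of mixing rates.

### 2.3. The shape of a good skeleton

For the rest of Section 2 the draws are independent. Let $b(g,h)=\int(p_gp_h)^{1/2}$, and join $g$ and $h$ by an edge if $b(g,h)\ge e^{-2}$. Let $d$ be the distance in this graph and $D$ its diameter. Let $M(r)$ be the largest number of points whose mutual distances exceed $r$. The next condition says that a weak overlap can be bridged by a few strong ones.

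A3 For some $A\ge1$ and all $g,h$, we have $d(g,h)\le A\{1+\log(1/b(g,h))\}$.

**Theorem 4.** *Suppose that the draws are independent.*

(a) *If the graph is connected, then for each $r\in\{1,2,4,\dots\}$,*

$$\sqrt{V^*}\le C\Big\{r\sqrt{X^*}+\sum_{j:\ r\le2^j<D}2^j\sqrt{M(2^j)}\Big\}.$$

(b) *Suppose also that* A3 *holds. Let $r_0=8A(3+\log K)$ and $\Phi=\sup\{r^2M(r):r_0\le r<D\}$, with $\Phi=0$ if the range is empty. Then*

$$c\,r_0^{-2}(X^*+\Phi)\le1+V^*\le C\,r_0^2\,(X^*+\Phi).$$

(c) *Suppose that $\nu_x(\theta)\propto\exp\{x'T(\theta)\}\nu_0(\theta)$ for $x$ in the convex hull of $\mathcal H$, and that each such $x$ has an $h\in\mathcal H$ with $\|p_x^{1/2}-p_h^{1/2}\|_2\le1/10$. Then the graph is connected and* A3 *holds with $A=4$, whatever the dimension of $x$.*

The design behind (a) is explicit. At each scale $2^j$ we take a maximal separated set, join each of its points to the next coarser set by a shortest path, and spread draws along these paths. Scale $j$ receives a share of the draws proportional to $2^j\sqrt{M(2^j)}$. The finest scales are handled by importance sampling. In particular, a large variance at $h$ may call for more draws along a whole path leading to $h$, and not only near $h$.

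### 2.4. Learning the design

The design $a^\circ$ and the rough values depend on the likelihood. The following procedure needs neither.

1. Take $n_0=\lfloor n/(2K)\rfloor$ draws from each posterior, and obtain $\tilde m$ by the reverse logistic regression of Geyer (1994).
2. Let $\mathcal A$ be the set of designs whose entries are positive multiples of $1/(2K)$. Choose $\hat a\in\mathcal A$ to minimize the estimate of $V(a)$ in (A.7).
3. Spend the remaining draws on serial tempering with $\hat a$ and $\tilde m$, started from $P_{\hat a}$, and report (2.2).

**Theorem 5.** *Suppose that the draws are independent, $V^*<\infty$, $0<\epsilon\le1$ and $0<\delta\le1/4$. The procedure above is $(\epsilon,\delta)$-accurate whenever*

$$n\ge C(1+V^*)(\epsilon^{-2}+K^5)\log(K/\delta).$$

For $V^*\ge1$, $\delta\le1/K$ and $\epsilon\le\min(1/80,K^{-5/2})$, this matches the lower bound of Theorem 2 up to a constant.

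We have not tried to optimize the power $K^5$, but it cannot be lowered below $K$. To see this, let $K=2k\ge4$ and $\Theta=\{u,v,1,\dots,k\}$. Take as priors the uniform distributions on $\{u,j\}$ and on $\{v,j\}$, for $j=1,\dots,k$. Let $\ell(u)=1$, $\ell(v)\in\{1,3\}$, $\ell(j_*)=\eta\le1/10$ for one unknown $j_*$, and $\ell=0$ elsewhere.

Sampling equally from the two posteriors that contain $j_*$ shows that $V^*\le C/\eta$ and $S^*\le3$. The indicator of $v$ shows that $V^*\ge1/\eta$. Now take any procedure with $n\le k/(10\eta)$ draws, and imagine a run in which every draw is $u$ or $v$. For some $j_*$, this run samples those two posteriors at most $n/k$ times on average. The real run then departs from it with probability at most $0.1$. No output is within $1/2$ of the log Bayes factors for both values of $\ell(v)$, so the procedure fails with probability at least $0.4$ for one of them. Hence order $KV^*$ draws are needed even for $\epsilon=1/2$.

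## 3. Illustration

We give two examples with independent draws. The first shows that the term $S^*/\epsilon$ can dominate. The second shows that the allocation can change the order of the sample size in a normal model.

*Rare components.* Let $\Theta=\{0,1,\dots,K\}$ and $\ell=1$. For $h=1,\dots,K$, let $\nu_h$ put mass $1/K$ at $h$ and the rest at $0$. By symmetry and convexity, the uniform design minimizes both $V$ and $S$. Direct calculation gives $V^*=2K/(K-1)$ and $S^*=K$. By Theorem 2, the sample size is of order $\epsilon^{-2}+K/\epsilon$, apart from the logarithm. A calculation based on the asymptotic variance alone would miss the dependence on $K$.

*A normal model.* Let $Y\mid\theta\sim\mathcal N(\theta,2I_3)$, with observed value $0$, and let $\nu_h$ be $\mathcal N(2h,2I_3)$. Then $P_h=\mathcal N(h,I_3)$. For a large integer $L$, let $\mathcal H$ consist of the integer points of the pyramid

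$$0\le h_1\le L,\qquad0\le h_2,h_3\le h_1/\sqrt L .$$

Here $K$ is of order $L^2$. We have $d(h,h')\le\|h-h'\|_1$, so $D\le3L$ and $M(r)\le(1+3L/r)(1+3\sqrt L/r)^2$. For $1\le r<D$ this gives $r\sqrt{M(r)}\le C(\sqrt{Lr}+L/\sqrt r)$. Theorem 4(a), with $r=1$ and $X^*\le K$, now gives $V^*\le CL^2$. Truncations of $f(\theta)=\theta_1$ give $V^*\ge L^2$. Since $S^*\le K$, the sample size is of order $L^2/\epsilon^2$, apart from the logarithm.

Now let $a$ be the uniform design, and take $f(\theta)=\min\{\max(\theta_1,0),\sqrt L\}$. The means of $f$ at the two ends of the pyramid differ by at least $\sqrt L-2$. Its variance is at most $1$ at the $O(\sqrt L)$ points with $h_1\le2\sqrt L$, and at most $e^{-L/2}$ at the others. Hence $\mathcal E_a(f)\le CL^{-3/2}$ and $V(a)\ge cL^{5/2}$. By Theorem 3, equal allocation over this evenly spaced grid loses a factor of order $\sqrt L$, apart from the logarithm, whichever estimator is used.

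## 4. Discussion

For a fixed skeleton and independent draws, the large-sample theory is due to Gill, Vardi and Wellner (1988), Geyer (1994) and Kong et al. (2003). When all $a_g>0$, $V(a)$ is the largest asymptotic variance of a log Bayes factor in that theory. Micaletto (2026) gives finite-sample bounds for the same estimator and writes its asymptotic variance in terms of effective resistances; that expression is the right side of (A.6). The use of serial tempering for families of Bayes factors is also known (Doss and Park (2018)). What we add is a finite-sample bound that is matched over all sequential designs and all estimators.

The choice of skeleton has been approached through variance criteria, for example by Buta and Doss (2011), Roy and Evangelou (2024) and Papaspiliopoulos, Stumpf-Fétizon and Weare (2026). Gelman and Meng (1998) find optimal paths for path sampling of one ratio. Beh and Morio (2026) minimize the largest relative variance of importance sampling for several integrals, over all proposal densities. These papers optimize within a given class of estimators. The first example of Section 3 shows that a variance criterion alone does not determine the sample size.

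Sharp finite-sample results exist for a single proposal distribution (Chatterjee and Diaconis (2018), Block and Shetty (2026)). There are also worst-case bounds for one-parameter Gibbs families (Harris and Kolmogorov (2020), Guo et al. (2026)). Theorem 2 applies to each finite family and each likelihood separately.

Several of our tools are borrowed. The operator bound in the proof of Theorem 1 is a discrete-time form of the method of Wu (2000) and Gao, Guillin and Wu (2014). The change of measure for sequential experiments goes back to Chernoff (1959). Guo et al. (2026) also perturb along a function with a large change of mean and small variances. Formula (2.4) is an equivalence theorem in the manner of Kiefer and Wolfowitz (1960), and Theorem 4(a) adapts the chaining of Dudley (1967).

The results have limits. For fixed $\delta$, the bounds in Theorem 2 differ by a factor of order $\log K$. We count draws, and do not minimize the arithmetic or the number of skeleton points. Theorem 3 concerns chains of fixed lengths. The lower bounds do not apply to methods that evaluate the likelihood or use the form of the kernels. Finally, the correct power of $K$ in the cost of learning the design lies between $1$ and $5$, and we have not determined it.

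## Appendix: Proofs

### Proof of Theorem 1

We have $Q=P_\pi$, where $\pi_g\propto a_gm_g/\tilde m_g$. Thus $\pi\ge a/\kappa$ and $\Psi_\pi\le\kappa\Psi_a$. If $\Gamma$ is the kernel of the tempering chain, then

$$Q(d\theta)\Gamma(\theta,d\theta')=\sum_g\pi_gP_g(d\theta)\Gamma_g(\theta,d\theta').$$

So $\Gamma$ is reversible, with Dirichlet form $\mathcal E_\pi$.

Write $V=V(\pi)$ and $W=W(\pi)$. Since $V<\infty$, indicators of $Q$-null sets show that $Q$ dominates every $P_h$. Let $F_h=dP_h/dQ$, and let $\bar F_h$ be its average along the chain. Then $\hat B(h,h')/B(h,h')=\bar F_h/\bar F_{h'}$. If $V=0$, every $F_h$ equals $1$, so assume $V>0$.

Let $v\ge0$ be bounded, with $Qv^2=1$. Put $E=\mathcal E_\pi(v)=1-\langle v,\Gamma v\rangle_Q\le1$ and $x_g=P_gv$. Then

$$Q\{(F_h-1)v^2\}=\sum_g\pi_g\big\{2x_g(x_h-x_g)+(x_h-x_g)^2+\mathrm{Var}_h(v)-\mathrm{Var}_g(v)\big\}.$$

We have $|x_h-x_g|\le\sqrt{VE}$ and $\sum_g\pi_gx_g\le1$, and each variance lies in $[0,WE]$. Therefore

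$$\big|Q\{(F_h-1)v^2\}\big|\le2\sqrt{VE}+(V+W)E. \tag{A.1}$$

Let $0<\lambda\le1/\{2(V+W)\}$, $U=\pm\lambda(F_h-1)$ and $\zeta=2\lambda^2V$. Since $2\lambda\sqrt{VE}\le\zeta+E/2$, (A.1) gives

$$Q(Uv^2)\le\zeta+\mathcal E_\pi(v). \tag{A.2}$$

Taking $v$ to be a normalized indicator shows that $|U|\le\zeta+1$ almost surely. By continuity, (A.2) then holds for all nonnegative unit vectors $v$ in $L^2(Q)$.

The operator $G=e^{U/2}\Gamma e^{U/2}$ is self-adjoint and preserves positivity. Its norm is therefore the supremum of $\langle u,Gu\rangle_Q/Qu^2$ over $u\ge0$. Put $v=e^{U/2}u$, scaled so that $Qv^2=1$. By Jensen's inequality and (A.2),

$$\frac{\langle u,Gu\rangle_Q}{Qu^2}=\frac{1-\mathcal E_\pi(v)}{Q(e^{-U}v^2)}\le\exp\{-\mathcal E_\pi(v)+Q(Uv^2)\}\le e^\zeta .$$

For the stationary chain, the expectation of $\exp\{\sum_{t\le n}U(\theta_t)\}$ equals $\langle e^{U/2},G^{n-1}e^{U/2}\rangle_Q$, which is at most $e^{n\zeta+1}$.

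For $0<x\le1$, take $\lambda=\min[x/(4V),\,1/\{2(V+W)\}]$. Then $\lambda x-\zeta\ge\lambda x/2\ge1/\{8\Psi_\pi(x)\}$. Markov's inequality and the bound on the initial law give

$$\Pr(|\bar F_h-1|>x)\le2e\beta\exp[-n/\{8\Psi_\pi(x)\}].$$

Take $x=\epsilon/3$, so that $\log\{(1+x)/(1-x)\}\le\epsilon$ and $\Psi_\pi(x)\le9\kappa\Psi_a(\epsilon)$. A union bound over $h$ completes the proof.

### Two lemmas

**Lemma 1.** *Suppose that the draws are independent, and let $a$ be a design.*

(i) *$X(a)\le1+V(a)$, $\ S(a)\le\{1+\sqrt{V(a)}\}^2+W(a)$, and $W(a)\le2S(a)+2V(a)$.*

(ii) *Suppose that $X(a)<\infty$, and fix $h$. The numbers $w_g=a_gP_g(p_h/p_a)$ form a probability vector on the skeleton, and*

$$\sum_g\frac{w_g^2}{a_g}\le X(a),\qquad\Big|P_hf-\sum_gw_gP_gf\Big|\le\{X(a)\mathcal E_a(f)\}^{1/2}.$$

*Proof.* In each inequality of (i) we may assume that the right side is finite. We have

$$(P_hf-P_af)^2\le V(a)\mathcal E_a(f)\le V(a)\mathrm{Var}_{P_a}(f).$$

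By duality in $L^2(P_a)$, $\mathrm{Var}_{P_a}(p_h/p_a)\le V(a)$, which is the first inequality. The second is (A.1) with $\pi=a$ and $v$ a normalized indicator. For the third, note that

$$P_h\phi=\sum_ga_gP_g\{(p_h/p_a)\phi\} \tag{A.3}$$

for bounded $\phi$. Apply this to $\phi=(f-P_hf)^2$, and in term $g$ use $\phi\le2(f-P_gf)^2+2(P_gf-P_hf)^2$.

In (ii), (A.3) gives $\sum_gw_g=1$. The first bound is Jensen's inequality. The second is the Cauchy–Schwarz inequality applied to $\sum_ga_gP_g\{(p_h/p_a)(f-P_gf)\}$. ∎

**Lemma 2.** *Let $\epsilon\le1/80$, and let $a$ satisfy* A2. *There is a bounded $f$, with $\mathcal E_a(f)=64/\Psi_a(\epsilon)$, such that $\rho=1+(1+f)^2$ has the following properties.*

(i) *$\rho\ell\in\mathcal N_\epsilon(\ell)$.*

(ii) *Some log Bayes factor differs by more than $2\epsilon$ between $\ell$ and $\rho\ell$.*

(iii) *The posteriors $P_g'$ under $\rho\ell$ satisfy $\mathrm{KL}(P_g\|P_g')\le2\,\mathrm{Var}_g(f)$.*

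*Proof.* Write $V$, $W$ and $\Psi$ for the quantities in (2.1). Put $t=64/\Psi$ and $\bar\gamma=\sum_ga_g\gamma_g$.

Suppose first that $V/\epsilon^2\ge\Psi/2$. Choose $h$, $h'$ and $f$ with $\mathcal E_a(f)=t$, $P_{h'}f=0$ and $(P_hf)^2\ge Vt/2\ge16\epsilon^2$.

Otherwise $W\ge\epsilon\Psi/2\ge4/\bar\gamma$. Choose $h$ and $f$ with $\mathcal E_a(f)=t$ and $\mathrm{Var}_h(f)\ge Wt/2$. Since $\sum_ga_g\gamma_g\mathrm{Var}_g(f)\le t$, some $h'$ has $\mathrm{Var}_{h'}(f)\le t/\bar\gamma\le Wt/4$. Center $f$ so that $P_{h'}f=0$. Then $P_hf^2-P_{h'}f^2\ge Wt/4\ge8\epsilon$.

In both cases, after replacing $f$ by $-f$ if necessary,

$$|P_h\rho-P_{h'}\rho|=2|P_hf|+|P_hf^2-P_{h'}f^2|\ge8\epsilon .$$

For every $g$ we have $|P_gf|\le\sqrt{Vt}\le8\epsilon$ and $P_gf^2\le(V+W)t\le64\epsilon$. Since $\rho\le3+2f^2$, (i) follows. Also $P_g\rho\le2+80\epsilon\le3$. The new marginal likelihoods are $m_gP_g\rho$, so $\log B(h,h')$ changes by at least $8\epsilon/3$. This proves (ii).

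For (iii), let $u=\sqrt\rho\ge1$ and $\bar u=P_gu$. Then $\log P_gu^2\le2\log\bar u+\mathrm{Var}_g(u)$. The second derivative of the logarithm is at least $-1$ on $[1,\infty)$, so $2P_g\log u\ge2\log\bar u-\mathrm{Var}_g(u)$. Hence

$$\mathrm{KL}(P_g\|P_g')=\log P_gu^2-2P_g\log u\le2\,\mathrm{Var}_g(u).$$

Finally, $u$ is a $1$-Lipschitz function of $f$. ∎

### Proof of Theorem 2

We use the following fact (Kaufmann, Cappé and Garivier (2016, Lemma 1)). Suppose that a procedure takes $N_g$ draws at $g$, and that some event determined by its output has probability at least $1-\delta$ under $\ell$ and at most $\delta$ under $\rho\ell$. Then

$$\sum_gE_\ell(N_g)\,\mathrm{KL}(P_g\|P_g')\ge\log\frac1{2.4\,\delta}.$$

For $\delta\le1/4$, the right side is at least $\frac13\log(1/\delta)$.

*Lower bound.* Take an accurate procedure with finite expected sample size $n$ at $\ell$, and write $E_\ell(N_g)=na_g$. Put $\tilde a=(a+a^\circ)/2$. By Lemma 1(i), $\Psi_{\tilde a}(\epsilon)$ is finite. Also $\epsilon\Psi_{\tilde a}(\epsilon)\ge V^*/\epsilon\ge80$, so Lemma 2 applies to $\tilde a$.

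By Lemma 2(ii), no output is within $\epsilon$ of the log Bayes factors of both likelihoods. Therefore

$$\tfrac13\log(1/\delta)\le2n\,\mathcal E_a(f)\le4n\,\mathcal E_{\tilde a}(f)=256\,n/\Psi_{\tilde a}(\epsilon).$$

Since $V(\tilde a)\ge1$, Lemma 1(i) gives $S^*\le4V(\tilde a)+W(\tilde a)$. Hence $V^*/\epsilon^2+S^*/\epsilon\le2\Psi_{\tilde a}(\epsilon)$, and the lower bound follows.

*Upper bound.* Let $a=a^\circ$, so that $V(a)\le2V^*$ and $S(a)\le2S^*$. Fix $\rho\ell\in\mathcal N_\epsilon(\ell)$, and mark the corresponding quantities by primes. By (2.3), $1\le P_g\rho\le5$. It follows that $P_g\le5P_g'$, $\mathcal E_a\le5\mathcal E_a'$ and $S'(a)\le5S(a)$. Moreover,

$$X'(a)\le5\max_h\int\rho\,\frac{p_h^2}{p_a}\le5\{3X(a)+128\,\epsilon\,S(a)\}\le C(V^*+\epsilon S^*).$$

Apply Lemma 1(ii) to the primed posteriors. Since $(P_g'f-P_gf)^2\le5\,\mathrm{Var}_g'(f)$, the Cauchy–Schwarz inequality gives

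$$\Big|P_h'f-\sum_gw_gP_gf\Big|\le(1+\sqrt5)\{X'(a)\mathcal E_a'(f)\}^{1/2}.$$

Two convex combinations of the numbers $P_gf$ differ by at most $\{5V(a)\mathcal E_a'(f)\}^{1/2}$. Hence $V'(a)\le C(V^*+\epsilon S^*)$. By Lemma 1(i), $W'(a)\le C(V^*+S^*)$.

Thus $\Psi_a'(\epsilon)\le C(V^*/\epsilon^2+S^*/\epsilon)$ throughout the neighborhood. Apply Theorem 1 with $\tilde m_g$ equal to the marginal likelihoods under $\ell$, and with $\kappa=\beta=5$.

### Proof of Theorem 3

Take $f$ and $\rho$ from Lemma 2. By the data processing inequality, accuracy under both likelihoods forces the divergence between the two laws of the output to be at least $\frac13\log(1/\delta)$. It is enough to bound this divergence by $4n\mathcal E_a(f)$. For independent draws, Lemma 2(iii) does so.

In the Markov case, the initial state of chain $g$ contributes at most $2\,\mathrm{Var}_g(f)\le2n_g\mathcal E_g(f)$, by A1. For a transition from $\theta$, put

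$$y(\theta')=\{\log\rho(\theta)-\log\rho(\theta')\}_+,\qquad q=\Gamma_g(\theta,\{\theta\}),\qquad\Delta=\int(1-e^{-y})\,\Gamma_g(\theta,d\theta').$$

The divergence between the two transition laws is

$$\int y\,\Gamma_g(\theta,d\theta')-q\log(1+\Delta/q)\le\int(y-1+e^{-y})\,\Gamma_g(\theta,d\theta')+\Delta^2\le\frac32\int y^2\,\Gamma_g(\theta,d\theta').$$

Here we used $q\ge1/2$. Now $\log\rho$ is a $1$-Lipschitz function of $f$. By reversibility, the $P_g$-average of the last integral is at most $\mathcal E_g(f)$. The total divergence is therefore at most $\frac72n\mathcal E_a(f)$.

### Proof of Theorem 4

(a) Write $\sigma_g=\{\mathrm{Var}_g(f)\}^{1/2}$. Integrate the inequality $|P_gf-P_hf|\le|f-P_gf|+|f-P_hf|$ against $(p_gp_h)^{1/2}$. The Cauchy–Schwarz inequality gives

$$b(g,h)\,|P_gf-P_hf|\le\sigma_g+\sigma_h. \tag{A.4}$$

Consequently, if a path with $s$ edges joins $g$ to $h$, and $\omega$ is the uniform design on its vertices, then

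$$|P_gf-P_hf|\le2e^2(s+1)\,\mathcal E_\omega(f)^{1/2}. \tag{A.5}$$

Let $r=2^i$. For $j\ge i$, let $H_j$ be a maximal set with mutual distances greater than $2^j$. Every point is within $2^j$ of $H_j$. Let $J$ be the least $j\ge i$ with $2^j\ge D$, so that $H_J$ is a single point $o$.

For $i\le j<J$, join each point of $H_j$ to a nearest point of $H_{j+1}$ by a shortest path. Let $a^{(j)}$ be the average of the uniform designs on these paths. By (A.5), the means at the two ends of any such path differ by at most $C2^j\{M(2^j)\mathcal E_{a^{(j)}}(f)\}^{1/2}$.

Next join each $g$ to a nearest point $z(g)$ of $H_i$ by a shortest path. Let $a'$ be the mixture, with weights $a_X$, of the uniform designs on these paths. Fix $h$, and take $w$ from Lemma 1(ii) for the design $a_X$. By (A.5) and the Cauchy–Schwarz inequality,

$$\sum_gw_g|P_gf-P_{z(g)}f|\le Cr\{X^*\mathcal E_{a'}(f)\}^{1/2}.$$

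Together with Lemma 1(ii), these bounds give

$$|P_hf-P_of|\le\{X^*\mathcal E_{a_X}(f)\}^{1/2}+Cr\{X^*\mathcal E_{a'}(f)\}^{1/2}+C\sum_{j=i}^{J-1}2^j\{M(2^j)\mathcal E_{a^{(j)}}(f)\}^{1/2}.$$

The right side has the form $\sum_k\xi_k\mathcal E_{\omega_k}(f)^{1/2}$ for certain designs $\omega_k$. Let $a$ be the mixture of the $\omega_k$ with weights proportional to $\xi_k$. The sum is then at most $(\sum_k\xi_k)\mathcal E_a(f)^{1/2}$. So $\sqrt{V(a)}\le2\sum_k\xi_k$, which proves (a).

(b) For the upper bound, apply (a) with $r$ the least power of two that is at least $r_0$. Since $D<K$, the sum has at most $r_0$ terms.

For the lower bound, Lemma 1(i) gives $1+V^*\ge X^*$. Let $\hat h(\theta)$ maximize $p_h(\theta)$, with ties broken in a fixed order. By A3,

$$P_g(\hat h=h)\le P_g(p_h\ge p_g)\le b(g,h)\le e^{1-d(g,h)/A}.$$

Hence $P_g\{d(\hat h,g)>t\}\le Ke^{1-t/A}$. It follows that $P_g\,d(\hat h,g)^2\le r_1^2$, where $r_1=A(3+\log K)=r_0/8$.

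Let $r_0\le r<D$, and take $M=M(r)\ge2$ points $h_j$ with mutual distances greater than $r$. The functions $\tau_j(g)=\{r/2-d(g,h_j)\}_+$ are $1$-Lipschitz and have disjoint supports. Put $f_j=\tau_j(\hat h)$. For each $g$,

$$\sum_j\mathrm{Var}_g(f_j)\le P_g\sum_j\{\tau_j(\hat h)-\tau_j(g)\}^2\le2r_1^2,$$

because at most two terms of the inner sum are nonzero. For $k\ne j$ we have $P_{h_j}f_j-P_{h_k}f_j\ge r/2-2r_1\ge r/4$. By (2.4), $V^*\ge r^2M(r)/(32r_1^2)$.

(c) Let $\Lambda(x)=\log\int e^{x'T}\ell\nu_0$. Fix $g,h\in\mathcal H$, and put $x_s=(1-s)g+sh$ and

$$\varphi(s)=(1-s)\Lambda(g)+s\Lambda(h)-\Lambda(x_s),\qquad0\le s\le1 .$$

This function is continuous and concave, and vanishes at $0$ and $1$. Its value at $1/2$ is $y=\log(1/b(g,h))$, so its maximum is at most $2y$. We can therefore split $[0,1]$ into at most $4y+2$ intervals, on each of which $\varphi$ varies by at most $1$. For such an interval $[s,s']$,

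$$-\log b(x_s,x_{s'})=\varphi\{(s+s')/2\}-\{\varphi(s)+\varphi(s')\}/2\le1 .$$

Replace each interior division point by a nearby point of $\mathcal H$. Each overlap is then still at least $e^{-1}-1/5>e^{-2}$. Hence $d(g,h)\le4y+2$.

### Proof of Theorem 5

For $a\in\mathcal A$, let $q(\theta)$ be the probability vector with entries $a_hp_h(\theta)/p_a(\theta)$, and define

$$\boldsymbol L_a=P_a\{\mathrm{diag}(q)-qq'\},\qquad R_a(h,h')=\sup_{v\in\mathbb R^K}\frac{(v_h-v_{h'})^2}{v'\boldsymbol L_av}.$$

Note that $v'\boldsymbol L_av=\min_f\sum_ga_gP_g(f-v_g)^2$, with the minimum at $f=q'v$.

For $h\ne h'$, the supremum over $f$ in the definition of $V(a)$ equals

$$\sup_{f,v}\Big\{2(P_hf-P_{h'}f)-\sum_ga_gP_g(f-v_g)^2\Big\}.$$

Replace $v_h$ by $v_h-1/a_h$ and $v_{h'}$ by $v_{h'}+1/a_{h'}$. The expression in braces becomes

$$2(v_h-v_{h'})-\sum_ga_gP_g(f-v_g)^2-1/a_h-1/a_{h'} .$$

Maximizing over $f$ and then over $v$, we obtain

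$$V(a)=\max_{h\ne h'}\{R_a(h,h')-1/a_h-1/a_{h'}\}. \tag{A.6}$$

Let $\theta_{gi}$, $i\le n_0$, be the pilot draws from $P_g$. Define $\hat{\boldsymbol L}_a$ like $\boldsymbol L_a$, but with each $P_g$ replaced by its empirical distribution and with $q_h\propto a_h\nu_h/\tilde m_h$. Define $\hat R_a$ from $\hat{\boldsymbol L}_a$ in the same way as $R_a$. The estimate used in Step 2 is

$$\hat V(a)=\max_{h\ne h'}\{\hat R_a(h,h')-1/a_h-1/a_{h'}\}. \tag{A.7}$$

Let $\boldsymbol L_a^0$ denote $\hat{\boldsymbol L}_a$ computed with the true $m$ in place of $\tilde m$.

The set $\mathcal A$ has at most $4^K$ elements. It contains the uniform design $u$ and a design that is at least $a_V/2$. Every $a\in\mathcal A$ is at least $a_V/(2K)$, so (A.6) gives $R_a(h,h')\le R:=2K(V^*+2)$. Thus $\mathrm{osc}(v)^2\le R\,v'\boldsymbol L_av$, where $\mathrm{osc}(v)=\max_hv_h-\min_hv_h$.

We work modulo constant vectors, and put $\eta=1/(100K)$. By the hypothesis on $n$, we may assume that $n_0$ exceeds any required absolute multiple of $R\eta^{-2}K\log(K/\delta)$.

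*The matrices.* We use the matrix Chernoff bound (Tropp (2012, Theorem 1.1)). Suppose that independent positive semidefinite matrices of order at most $K$ have norms at most $s$, and that their means sum to the identity. Then their sum has all its eigenvalues in $[1-\eta,1+\eta]$, except with probability $2Ke^{-\eta^2/(3s)}$.

Each summand of $\boldsymbol L_a^0$ is at most $(R/n_0)\boldsymbol L_a$. A union bound over $\mathcal A$ shows that, except with probability $\delta/3$,

$$(1-\eta)\boldsymbol L_a\preceq\boldsymbol L_a^0\preceq(1+\eta)\boldsymbol L_a\qquad\text{for all }a\in\mathcal A. \tag{A.8}$$

Write $\tilde m_h=m_he^{-z_h}$. Using $\tilde m$ in place of $m$ changes each $q_h$ by a factor of at most $e^{\mathrm{osc}(z)}$. Since $v'\{\mathrm{diag}(q)-qq'\}v=\min_x\sum_hq_h(v_h-x)^2$, we have

$$e^{-\mathrm{osc}(z)}\boldsymbol L_a^0\preceq\hat{\boldsymbol L}_a\preceq e^{\mathrm{osc}(z)}\boldsymbol L_a^0. \tag{A.9}$$

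*The rough values.* Up to an additive constant, reverse logistic regression minimizes the convex function

$$\Omega(z)=\frac1{Kn_0}\sum_{g,i}\log\sum_hp_h(\theta_{gi})e^{z_h}-\frac1K\sum_hz_h .$$

(If there is no minimizer, $\tilde m$ may be chosen arbitrarily.) The Hessian of $\Omega$ at $z$ is $\hat{\boldsymbol L}_u$, computed with that $z$.

Let $\|v\|^2=v'\boldsymbol L_uv$, and let $q$ correspond to $u$. If $\|v\|=1$, then $v'\nabla\Omega(0)$ is the average of the $Kn_0$ independent variables $q(\theta_{gi})'v-P_g(q'v)$. These are centered and bounded by $\sqrt R$. Their average variance is at most $K^{-1}\sum_gP_g(q'v-v_g)^2=1$. Apply Bernstein's inequality to each vector of an orthonormal basis for this norm. Except with probability $\delta/3$, we get

$$|z'\nabla\Omega(0)|\le C\|z\|\{\log(K/\delta)/n_0\}^{1/2}\qquad\text{for all }z.$$

On the ball $\|z\|\le\eta/\sqrt R$ we have $\mathrm{osc}(z)\le\eta$. By (A.8) and (A.9), on the boundary of this ball,

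$$\Omega(z)-\Omega(0)\ge\|z\|^2/4-|z'\nabla\Omega(0)|>0 .$$

By convexity, a minimizer exists and every minimizer has $\mathrm{osc}(z)\le\eta$.

*The design and the final run.* It now follows from (A.8) and (A.9) that $|\hat R_a-R_a|\le3\eta R_a$. By (A.6), for every $a\in\mathcal A$,

$$|\hat V(a)-V(a)|\le3\eta\{V(a)+4K\}\le V(a)/50+1/8 .$$

Since $\min_{\mathcal A}V\le2V^*$, we get $V(\hat a)\le3V^*+1$. Also $W(\hat a)\le2K$, because every entry of $\hat a$ is at least $1/(2K)$. Hence

$$\Psi_{\hat a}(\epsilon)\le(3V^*+2)/\epsilon^2+K^2 .$$

Conditionally on the pilot draws, apply Theorem 1 to the remaining draws, of which there are at least $n/2$, with $\kappa=\beta=2$ and error probability $\delta/3$. This completes the proof.
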